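\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\sgn}{sign}

\title{A Jury Theorem for Strategic Jurors with Correlated Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider courts that decide binary disputes by the majority vote of $n$ jurors who do not care about the verdict, bear the cost of their own effort, and are paid according to the share of votes that agree with theirs. Caragiannis and Schwartzbach showed that correct equilibria of such courts coexist with uninformative and inverted ones, and gave experimental evidence that independent jurors who start out sincere can be kept correct. We prove a guarantee of this kind for arbitrarily correlated errors and unknown effort functions. Suppose that sincere voting gives the truth a lead of $\gamma n$ votes, except with probability $\eta$. Our payment function rewards the majority only when the vote is close, and depends only on $\gamma$, a bound on the initial effort, and a target error $\delta$. If $\eta\le \delta e^{-O(1/\gamma)}/\log(2/\delta)$ and the jury is large enough, then every sequence of unilateral improvements from sincere voting keeps the error at most $\delta$ forever, and an exact equilibrium has the same guarantee. The exponent is optimal up to a constant factor. For every fixed continuous payment function and all large $n$, there is a jury with $\eta=O(e^{-1/(3\gamma)})$ in which every equilibrium is essentially no better than a coin toss. Monotone payments can fail even when $\gamma$ is constant and $\eta$ is exponentially small in $n$.
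\end{abstract}

\section{Introduction}
We study whether a jury that is able to decide cases correctly will keep doing so once its members respond to their payments. The question arises in Web3 courts such as Kleros \citep{kleros}, where jurors are anonymous, verdicts cannot be checked, and a juror's reward can depend only on the votes.

\citet{CS23} introduced a model of these courts. Each agent chooses how much effort to spend on a case and whether to vote for or against the opinion she forms. Effort brings a well-informed agent closer to the truth and takes a misinformed agent further from it. In this model, zero effort is always an equilibrium, and every correct equilibrium has an incorrect mirror image. Their case for the mechanism therefore rests on dynamics. Jurors begin by voting sincerely, they are well-informed on average, and simulations suggest that suitable payments then lead to correct verdicts. They leave open how to make the correct equilibrium stable, and they note that their payments require estimates of the effort functions.

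A further difficulty is that errors in their model are independent. Real jurors read the same evidence, and an argument that misleads one of them tends to mislead others with a similar background. The same juror is then well-informed on some cases and misinformed on others. A reward for agreement teaches her to give up a view that is often outvoted, even if the court depends on that view for the remaining cases. Each such adjustment changes the majority that the other jurors are trying to match, so the verdicts can drift a long way. This leads to our question.

\begin{quote}
\em How good must a sincere jury be, if its errors can be correlated in any way, for payments to keep it correct under strategic play?
\end{quote}

\paragraph{Our contributions.}
We keep the mechanism and the strategies of \citet{CS23}, and let the competences of the agents vary with the case according to an arbitrary joint distribution. Call a strategy profile \emph{$(\gamma,\eta)$-decisive} if, with probability at least $1-\eta$, the truth wins by at least $\gamma n$ votes. For a fixed target error, large juries and continuous payment functions, the answer is that the threshold for $\eta$ is $e^{-\Theta(1/\gamma)}$ (Corollary~\ref{cor:threshold}).

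We first show that the payments proposed by \citet{CS23} do not survive correlation. There is a jury whose sincere profile is $(1/20,e^{-\Omega(n)})$-decisive, but in which every equilibrium errs with probability at least $1/6$ under every payment function that meets their condition for simple equilibria (Theorem~\ref{thm:simple}). This covers all non-decreasing payment functions and all solutions of their linear program.

Our main result is that a different payment function works (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). It rewards the majority when the vote is close and pays nothing when the vote is lopsided. Suppose that play starts from a $(\gamma,\eta)$-decisive profile of average effort at most $\epsilon$, that $\eta\le\delta e^{-O(1/\gamma)}/\log(2/\delta)$, and that $n$ is at least a constant times $\gamma^{-2}\log(2/\delta)$. Then the error stays at most $\delta$ along every sequence of unilateral improvements and damped simultaneous ones, whatever its length and order, and there is an exact equilibrium with the same guarantee. The court needs to know only $\gamma$, $\delta$ and $\epsilon$. Payments are non-negative. The largest payment is exponential in $1/\gamma$, but an agent's expected payment is only $O(\epsilon\gamma^{-2}+\epsilon\gamma^{-1}\log(1/\delta))$.

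Finally, we show that the exponential requirement on $\eta$ is needed even for the existence of a good equilibrium. For every continuous payment function, every $\gamma\le1/3$ and $\tau>0$, and all large $n$, there is a jury whose sincere profile is $(\gamma,30e^{-1/(3\gamma)})$-decisive and whose equilibria all err with probability at least $1/2-\tau$ (Theorem~\ref{thm:lower}).

The positive result has two ingredients. A potential function shows that close votes remain rare at every moment. This alone would allow the cases to change sides a few at a time until all are decided wrongly. A geometric lemma rules this out, with a bound that depends on neither the number of agents nor the number of steps. The last negative result shows that such a drift can be forced once $\eta$ is too large.

\paragraph{Related work.}
Jury theorems for correlated sincere voters are due to \citet{L92} and \citet{P17}, among others. Our use of case-specific competences follows \citet{DS13}. \citet{M98} showed that if voters want the correct verdict, then the best strategy profile is an equilibrium. That argument does not apply to indifferent jurors, whose payments cannot refer to the truth. Besides \citet{CS23}, which is the closest work to ours, recent analyses of paid majority voting include \citet{CG26} and \citet{S26}. Their accuracy arguments also assume independent errors.

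In peer prediction, \citet{SFP16} proposed dynamic stability as a way to choose among equilibria. \citet{FYC22} proved convergence for two learning agents with positively correlated binary signals under a multi-task mechanism. \citet{FKM25} found that, with real-valued signals, reporting thresholds drift away from the intended ones under several standard mechanisms. Our lower bound concerns a related effect, but it holds for all continuous payment functions and has a matching positive result. \citet{HPR12} and \citet{MH17} study rewards that preserve the diversity of a group of forecasters. Those rewards are computed from the realized truth, which a court never sees.

Several of our tools are borrowed. The potential is that of \citet{R73}. For our payments it resembles the penalty that transductive support vector machines place on unlabeled points \citep{J99}, and concentrating incentives on close votes recalls boosting \citep{F95}. The geometric lemma extends the fact that thresholds on $N$ points cannot be represented with margin better than $O(1/\log N)$ \citep{FSSS03} to sequences in which labels may change back and forth. Its proof combines the perceptron argument \citep{N62}, repeated splitting as in \citet{MS14}, and a trade of probability against norm similar to that of \citet{BHT25}.

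\section{Model and notation}
There are $n$ agents, and each votes for one of two alternatives. We write $T$ for the correct alternative and $F$ for the other. The majority decides, with ties broken by a fair coin. A \emph{payment function} $p:[0,1]\to\R$ pays $p(y)$ to an agent whose side receives a fraction $y$ of the votes.

Agent $i$ has a continuous \emph{effort function} $f_i:\R_{\ge0}\to[1/2,1]$ with $f_i(0)=1/2$. Each case comes with a \emph{competence vector} $a\in[-1,1]^n$, drawn from an arbitrary distribution and observed by nobody. Given $a$, the agents receive independent signals. If agent $i$ spends effort $\lambda_i$, her signal is $T$ with probability
\[
\tfrac12+a_i\left(f_i(\lambda_i)-\tfrac12\right).
\]
A \emph{jury} consists of the effort functions and the distribution of $a$. The model of \citet{CS23} is the case of a fixed vector $a$, with $a_i=1$ for well-informed agents and $a_i=-1$ for misinformed ones. Conditional independence places no restriction on the correlation of errors: if $a$ ranges over $\{-1,1\}^n$ and $f_i(\lambda_i)=1$, we obtain any joint distribution of signals.

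A \emph{strategy} $(\lambda_i,\beta_i)$ specifies an effort and the probability $\beta_i$ of voting for the signal rather than against it. Its \emph{bias} is
\[
x_i=(2\beta_i-1)(2f_i(\lambda_i)-1)\in[-1,1].
\]
Let $v_i=1$ if agent $i$ votes for $T$ and $v_i=-1$ otherwise, so that $\E[v_i\mid a]=a_ix_i$. The \emph{lead} is $V=\frac1n\sum_iv_i$, and the \emph{error} of a profile is $\Pr[V<0]+\frac12\Pr[V=0]$. A profile is $(\gamma,\eta)$-decisive if $\Pr[V<\gamma]\le\eta$. In the \emph{sincere profile with effort $\epsilon$}, every agent plays $(\epsilon,1)$.

The utility of an agent is her expected payment minus her effort. An \emph{equilibrium} is a profile in which no agent can raise her utility by changing her own strategy. Let $m_i$ be the number of $T$-votes among the agents other than $i$, and put
\[
q(m)=p\left(\frac{1+m}{n}\right)-p\left(\frac{n-m}{n}\right),\qquad \Delta_i=\tfrac12\,\E[a_i\,q(m_i)].
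\]
The payment to agent $i$ is $v_iq(m_i)/2$ plus a function of $m_i$, and $v_i$ is independent of $m_i$ given $a$. Hence, up to a term that she cannot influence, her utility is
\begin{equation}\label{eq:utility}
x_i\Delta_i-\lambda_i .
\end{equation}
An agent needs no access to the truth to evaluate a strategy. Its value is determined by how her signals compare with the votes of the others.

We allow two kinds of adjustment. The \emph{gain} of an agent from a new strategy is the change in her utility when the others keep their current strategies.
\begin{itemize}
\item In a \emph{unilateral step}, one agent moves to a strategy with non-negative gain.
\item In a \emph{damped step}, all agents may move at once. Each agent $i$ moves to a strategy, of bias $x_i'$, with gain at least $n\|p\|_\infty(x_i'-x_i)^2$. For instance, she may maximize her utility minus this inertia term.
\end{itemize}
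A \emph{run} is any sequence of profiles in which each arises from the previous one by a step of either kind.

\section{Equilibrium analysis}
Our negative results use only effort functions of the form $f(\lambda)=1-e^{-\kappa\lambda}/2$, which for $\kappa=1$ is the running example of \citet{CS23}. We call $\kappa>0$ the \emph{rate}. Define
\[
b(u)=\begin{cases}0,&|u|\le1,\\ \sgn(u)\,(1-1/|u|),&|u|>1.\end{cases}
\]
This function is odd, non-decreasing and $1$-Lipschitz.

\begin{lemma}[best responses]\label{lem:br}
Every best response of an agent $i$ of rate $\kappa$ has bias $x_i=b(\kappa\Delta_i)$.
\end{lemma}
\begin{proof}
By \eqref{eq:utility}, the agent gives $x_i$ the sign of $\Delta_i$ and maximizes $(1-e^{-\kappa\lambda})|\Delta_i|-\lambda$. The unique maximizer is $\lambda=0$ if $\kappa|\Delta_i|\le1$, and satisfies $e^{-\kappa\lambda}=1/(\kappa|\Delta_i|)$ otherwise.
\end{proof}
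Since the optimal bias is unique, letting such agents randomize their effort creates no new equilibrium outcomes.

The condition for simple equilibria in \citet[Lemma~4]{CS23} says that $q$ is non-decreasing on $\{0,\dots,n-1\}$. It holds for every non-decreasing $p$, for the solutions of their linear program and, when $n$ is odd, for their Kleros-like award/loss sharing function. We show that it is incompatible with correct adjudication under correlation.

\begin{theorem}\label{thm:simple}
For every $n\ge2$ and $\epsilon>0$ there is a jury with the following properties. The sincere profile with effort $\epsilon$ is $(1/20,e^{-\Omega(n)})$-decisive. For every payment function with non-decreasing $q$, every equilibrium has error at least $1/6$.
\end{theorem}
\begin{proof}
All agents have rate $2/\epsilon$. There are two groups of $\lfloor n/2\rfloor$ agents each. If $n$ is odd, the remaining agent always has competence $0$. There are three equally likely cases, in which the members of the two groups have competences
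\[
(1,-\tfrac15),\qquad(0,\tfrac15),\qquad(\tfrac25,-\tfrac15).
\]
In each case the expected sincere lead is at least $\frac13\cdot\frac15\cdot(1-e^{-2})>0.057$. Hoeffding's inequality \citep{H63} gives the first claim.

Consider an equilibrium. As in \citet[Lemma~6]{CS23}, two members $i,j$ of a group have the same bias. Indeed, if $m$ counts the $T$-votes of the other $n-2$ agents, then
\[
\Delta_i-\Delta_j=\tfrac14(x_j-x_i)\,\E\left[a_i^2\,(q(m+1)-q(m))\right].
\]
So $x_i>x_j$ would give $\Delta_i\le\Delta_j$, and then $x_i\le x_j$ by Lemma~\ref{lem:br}.

Let the groups have biases $x$ and $5z$, where $|z|\le1/5$. Their expected votes in the three cases are $(x,-z)$, $(0,z)$ and $(2x/5,-z)$. Suppose that the error is below $1/6$. Then it is below $1/2$ in each case. The lead is symmetrically distributed when the two expected votes sum to zero, and it is stochastically increasing in both. Hence $z>0$ and $2x/5>z$. In particular, $x(1-z)\ge2z$.

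Fix an agent $i$ of the second group, and let $Q_c$ be the expectation of $q(m_i)$ in case $c$. Pair each other member of her group with a member of the first group, which leaves one member of the first group unpaired. We have
\[
(1+x)(1-z)\ge1+z\qquad\text{and}\qquad(1-x)(1+z)\le1-z .
\]
So a pair is at least as likely to cast two $T$-votes in case~1 as in case~2, and at most as likely to cast none. The unpaired agent is also more likely to vote for $T$ in case~1. Thus $m_i$ is stochastically larger in case~1, and $Q_1\ge Q_2$.

In case~3, $m_i$ stochastically dominates a variable that is symmetric about $(n-1)/2$. Since $q(n-1-m)=-q(m)$, we get $Q_3\ge0$. Therefore $\Delta_i=(-Q_1+Q_2-Q_3)/30\le0$. By Lemma~\ref{lem:br}, this contradicts $z>0$.
\end{proof}

We must therefore give up monotonicity. What replaces it in the analysis is a potential function.

\begin{lemma}[potential]\label{lem:potential}
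Let $p$ be non-negative, vanish on $[0,1/2]$, and have maximum $\omega$. Define
\[
L(V)=\sum_{n(1+|V|)/2<j\le n}p(j/n),\qquad \Psi=\sum_i\lambda_i+\E[L(V)]\ \ge0 .
\]
In any jury, a unilateral step decreases $\Psi$ by the gain of the moving agent. A damped step from biases $x$ to biases $x'$ decreases $\Psi$ by at least $\frac34\omega n\|x'-x\|_2^2$.
\end{lemma}
\begin{proof}
If there are $k$ votes for $T$, then $L$ equals a constant minus $\sum_{j=1}^{k}p(j/n)+\sum_{j=1}^{n-k}p(j/n)$. So $L$ falls by $q(m)$ when $k$ rises from $m$ to $m+1$. Hence $U(x)=\E[L(V)]$ is a multilinear polynomial with $\partial_iU=-\Delta_i$, and the first claim follows from \eqref{eq:utility}.

Since $|q|\le\omega$, all second derivatives of $U$ are at most $\omega/2$ in absolute value on $[-1,1]^n$. With $d=x'-x$, Taylor's theorem gives
\[
U(x')-U(x)\le-\sum_i\Delta_id_i+\frac\omega4\|d\|_1^2\le-\sum_i\Delta_id_i+\frac{\omega n}4\|d\|_2^2 .
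\]
So $\Psi$ decreases by at least the sum of the gains minus $\omega n\|d\|_2^2/4$. In a damped step the gains sum to at least $\omega n\|d\|_2^2$.
\end{proof}

\section{Selecting payments for stable adjudication}\label{sec:upper}
Fix $\gamma\in(0,1]$, a reward $\omega>0$ and an integer $r\ge1$. The \emph{close-call payment function} with these parameters is
\[
p(y)=\omega\cdot h\left(\frac{2y-1}{\gamma}\right),\qquad
h(u)=\begin{cases}2u,&0\le u\le1/2,\\(2-2u)^r,&1/2\le u\le1,\\0,&\text{otherwise.}\end{cases}
\]
It is continuous and does not depend on $n$. It pays only the members of a majority that wins by fewer than $\gamma n$ votes. The exponent $r$ serves only to keep the expected payment low.

Given $a$, the expected lead $\frac1n\sum_ix_ia_i$ is a linear function of $a$. So a run moves a hyperplane through the space of cases, and Lemma~\ref{lem:potential} will show that few cases lie near the hyperplane at any one time. We need to bound how many cases can cross it in total.

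In the next two lemmas, $a$ is any random vector in the Euclidean unit ball, and sets are Borel subsets of that ball. For a set $A$ of positive probability, let $\rad(A)$ be the radius of the smallest closed ball containing $A$, and put
\[
\Pi(A)=\ln\Pr[A]-\rad(A)^2/\gamma .
\]
Let $\sigma_A(y)$ be the standard deviation of $\ip ya$ conditioned on $a\in A$. This is a seminorm in $y$. We call $A$ \emph{flat} if $\sigma_A(y)\le\sqrt{6\gamma}\,\|y\|$ for all $y$.

\begin{lemma}\label{lem:flat}
Every set $A$ of positive probability has a flat subset $A'$ with $\Pi(A')\ge\Pi(A)$.
\end{lemma}
\begin{proof}
Since $\Pi\le0$, we can choose $A'\subseteq A$ such that $\Pi(A')$ is at least $\Pi(A)$ and is within $1$ of the supremum of $\Pi$ over the subsets of $A$. Let $c$ be the centre of the smallest ball containing $A'$. For a unit vector $y$ and $u\ge0$, let $B=\{a\in A':\ip y{a-c}\ge u\}$. Every point of $B$ satisfies $\|a-c-uy\|^2\le\rad(A')^2-u^2$. If $B$ has positive probability, then $\Pi(B)\le\Pi(A')+1$, and so $\Pr[B\mid A']\le e^{1-u^2/\gamma}$. Applying this to $y$ and $-y$ and integrating, we get $\E[\ip y{a-c}^2\mid A']\le2e\gamma<6\gamma$.
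\end{proof}

\begin{lemma}[bounded drift]\label{lem:drift}
Let $\gamma\in(0,1]$, and let $y_0,\dots,y_N$ be vectors in the unit ball such that $\|y_{t+1}-y_t\|<2\gamma$ for $t<N$ and $\Pr[|\ip{y_t}a|<\gamma]\le\mu$ for $t\le N$. Then
\[
\Pr\left[\ip{y_0}a\ge\gamma\text{ and }\ip{y_N}a\le-\gamma\right]\le e^{2000/\gamma}\mu .
\]
\end{lemma}
\begin{proof}
At time $t$, call a point $a$ \emph{positive} if $\ip{y_t}a\ge\gamma$, \emph{negative} if $\ip{y_t}a\le-\gamma$, and \emph{close} otherwise. No point passes between positive and negative in one step. A set \emph{reverses} between two times if all its points are positive at one of these times and all are negative at the other.

We will use the following \emph{splitting property}. If $A$ reverses between two times and $\mu\le\Pr[A]/6$, then at some time between them the positive and the negative part of $A$ each have probability at least $\Pr[A]/3$. To see this, say that $A$ starts positive, and take the first time $t$ at which its negative part has probability at least $\Pr[A]/3$. These points were negative or close at time $t-1$, so they have probability less than $\Pr[A]/3+\mu$. The positive part then has probability at least $2\Pr[A]/3-2\mu\ge\Pr[A]/3$.

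Let $R$ be the set of points that are positive at time $0$ and negative at time $N$, and assume that $\alpha=\Pr[R]>0$. Put $\zeta_\ell=4^{-\ell}/16$. We carry out a construction in stages. After stage $k$ we have a time $t_k$, flat sets $A_1,\dots,A_k\subseteq R$, and subsets $B_j^+,B_j^-\subseteq A_j$. The sets $A_j$ never change, but the sets $B_j^\pm$ may shrink at later stages. Using these sets as they stand after stage $k$, we define
\[
w_k=\sum_{j=1}^k\left(\E[a\mid B_j^+]-\E[a\mid B_j^-]\right),\qquad w_0=0 .
\]
We maintain four properties.
\begin{enumerate}
\item[(i)] After stage $k$, all points of $B_j^+$ are positive at time $t_k$, and all points of $B_j^-$ are negative at time $t_k$.
\item[(ii)] When they are created at stage $j$, the sets $B_j^\pm$ each have probability at least $\Pr[A_j]/3$. For $k\ge j$, stage $k+1$ removes from them a total probability of at most $\zeta_{k-j}\Pr[A_j]$.
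\item[(iii)] $\sigma_{A_j}(w_{j-1})\le\gamma$.
\item[(iv)] $\Pi(A_j)\ge\ln\alpha-1/\gamma-12j$. In particular, $\Pr[A_j]\ge\alpha e^{-1/\gamma-12j}$.
\end{enumerate}
Since $\sum_{\ell\ge0}\zeta_\ell=1/12$, the sets $B_j^\pm$ always have probability at least $\Pr[A_j]/4$.

\smallskip\noindent\emph{There are at most $165/\gamma$ stages.}
Suppose that stage $k+1$ has been completed, where $k\ge0$. We claim that
\begin{equation}\label{eq:increment}
w_{k+1}-w_k=\sum_{j=1}^{k+1}\E[g_j(a)\,a\mid A_j],
\end{equation}
for real functions $g_j$ with $\E[g_j\mid A_j]=0$ and $\E[g_j^2\mid A_j]^{1/2}\le3\cdot2^{-(k+1-j)}$. For $B\subseteq A_j$, write $\chi_B=\mathbf 1_B/\Pr[B\mid A_j]$. The new term of the sum corresponds to $g_{k+1}=\chi_{B^+_{k+1}}-\chi_{B^-_{k+1}}$, which has second moment at most $6$. For $j\le k$, shrinking one of the sets $B_j^\pm$ from $B$ to $B'$ contributes $\pm(\chi_{B'}-\chi_B)$, whose second moment is
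\[
\frac1{\Pr[B'\mid A_j]}-\frac1{\Pr[B\mid A_j]}\le16\Pr[B\setminus B'\mid A_j].
\]
The two contributions have disjoint supports, so $\E[g_j^2\mid A_j]\le16\zeta_{k-j}=4^{-(k-j)}$. This proves the claim.

By \eqref{eq:increment} and the Cauchy--Schwarz inequality, every vector $y$ satisfies
\begin{equation}\label{eq:test}
\ip y{w_{k+1}-w_k}\le3\sum_{j=1}^{k+1}2^{-(k+1-j)}\sigma_{A_j}(y).
\end{equation}
As the sets $A_j$ are flat, this gives $\|w_{k+1}-w_k\|\le6\sqrt{6\gamma}$. Using (iii), whenever $A_j$ and $w_k$ are defined and $j\le k+1$, we obtain
\begin{equation}\label{eq:sd}
\sigma_{A_j}(w_k)\le\gamma+\sqrt{6\gamma}\,\|w_k-w_{j-1}\|\le\bigl(1+36(k+1-j)\bigr)\gamma .
\end{equation}
Taking $y=w_k$ in \eqref{eq:test} now gives
\[
\ip{w_k}{w_{k+1}-w_k}\le3\gamma\sum_{\ell\ge0}2^{-\ell}(1+36\ell)=222\gamma .
\]
Hence $\|w_{k+1}\|^2\le\|w_k\|^2+444\gamma+216\gamma$, and so $\|w_k\|^2\le660\gamma k$ after every stage $k$. On the other hand, (i) gives $\|w_k\|\ge\ip{y_{t_k}}{w_k}\ge2\gamma k$. Together these imply $k\le165/\gamma$.

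\smallskip\noindent\emph{The first $K$ stages can be completed if $\mu\le\alpha e^{-1/\gamma-12K-2}$.}
For stage~1, Lemma~\ref{lem:flat} gives a flat set $A_1\subseteq R$ with $\Pi(A_1)\ge\ln\alpha-1/\gamma$. The splitting property supplies $t_1$ and $B_1^\pm$.

Suppose that stage $k<K$ is complete. For $t\ge t_k$, let $D_j(t)$ consist of the points of $B_j^+$ that are not positive at time $t$ and the points of $B_j^-$ that are not negative at time $t$. Then $D_j(t_k)$ is empty, and $D_j(N)\supseteq B_j^+$ because $A_j\subseteq R$. So there is a first time $t^*+1>t_k$ at which
\[
\Pr[D_j(t^*+1)]>\zeta_{k-j}\Pr[A_j]\qquad\text{for some }j\le k .
\]
Fix such a $j$ and put $\ell=k-j$. By (iv), $\zeta_\ell\Pr[A_j]/4\ge\alpha e^{-1/\gamma-12k}/64\ge\mu$. Discard from $D_j(t^*+1)$ the points that are close at time $t^*$ or $t^*+1$. The remaining points have probability at least $\zeta_\ell\Pr[A_j]/2$, and their signs at time $t^*$ are already opposite to their signs at time $t_k$. Keeping those in $B_j^+$ or those in $B_j^-$, we get a set $D\subseteq A_j$ that reverses between $t_k$ and $t^*$ and has $\Pr[D\mid A_j]\ge\zeta_\ell/4$.

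By \eqref{eq:sd}, $\sigma_{A_j}(w_k)\le37(\ell+1)\gamma$. Chebyshev's inequality shows that, outside a subset of $A_j$ of conditional probability at most $\zeta_\ell/8$, the value $\ip{w_k}a$ lies in an interval of length
\[
74(\ell+1)\gamma\sqrt{8/\zeta_\ell}\le2^{10}4^\ell\gamma .
\]
Cutting this interval into pieces of length $\gamma$, we find $D'\subseteq D$ on which $\ip{w_k}a$ varies by at most $\gamma$ and for which
\[
\Pr[D'\mid A_j]\ge\frac{\zeta_\ell}{8\cdot2^{10}4^\ell}=2^{-17-4\ell}\ge e^{-12(\ell+1)} .
\]
As $\rad(D')\le\rad(A_j)$, we have $\Pi(D')\ge\Pi(A_j)-12(k+1-j)$. Let $A_{k+1}$ be the flat subset of $D'$ given by Lemma~\ref{lem:flat}. It satisfies (iii) and (iv), and (iv) implies $\mu\le\Pr[A_{k+1}]/6$. The splitting property supplies a time $t_{k+1}\in[t_k,t^*]$ and the sets $B_{k+1}^\pm$. Finally, for each $i\le k$, remove $D_i(t_{k+1})$ from $B_i^\pm$. This restores (i), and it respects (ii) because $t_{k+1}\le t^*$.

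\smallskip
The two parts show that $\mu>\alpha e^{-1/\gamma-12K-2}$ for $K=\lfloor165/\gamma\rfloor+1\le166/\gamma$. Hence $\alpha\le e^{2000/\gamma}\mu$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Consider the close-call payment function with parameters $\gamma,\omega,r$ and any jury of size $n\ge\max\{32/\gamma^2,16r/\gamma\}$. Take a $(\gamma,\eta)$-decisive profile of average effort at most $\epsilon$, and put $\xi=\eta+\epsilon/(\gamma\omega)$. At every profile of every run that starts there,
\begin{itemize}
\item[(a)] the error is at most $re^{C/\gamma}\xi+e^{-\gamma^2n/32}$;
\item[(b)] the average effort is at most $\gamma\omega\xi$;
\item[(c)] the expected payment to each agent is at most $\omega(2^{-r}+64r\xi)$.
\end{itemize}
Moreover, some such run has a limit point that is an equilibrium and satisfies (a), (b) and (c).
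\end{theorem}
\begin{proof}
The function $L$ of Lemma~\ref{lem:potential} is $\omega$ times the sum of $h(u)$ over the points $u>|V|/\gamma$ of a grid with spacing $2/(\gamma n)$. So $L(V)=0$ when $|V|\ge\gamma$, and $L(V)\le\omega(\gamma n/2+1)\le\omega\gamma n$ always. The initial potential is therefore at most $n\epsilon+\omega\gamma n\eta$. By Lemma~\ref{lem:potential}, throughout the run we have
\begin{equation}\label{eq:budget}
\Psi\le\omega\gamma n\xi .
\end{equation}
This proves (b).

Next we bound $L$ from below. Let $u_0=\max\{1/2,|V|/\gamma\}$ and $z=\max\{0,2-2u_0\}$, and suppose that $z\ge1/2$. For $u_0<u\le u_0+1/(8r)$, we have $2-2u\ge z(1-1/(2r))$, and thus $h(u)\ge z^r/2$. This range contains at least $\lfloor\gamma n/(16r)\rfloor\ge\gamma n/(32r)$ grid points. Hence
\begin{equation}\label{eq:barrier}
L(V)\ge\frac{\omega\gamma n}{64r}\,z^r\qquad\text{whenever }z\ge1/2 .
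\end{equation}
Whatever the value of $z$, no agent is paid more than $\omega z^r$, which is at most $\omega2^{-r}+64rL(V)/(\gamma n)$. With \eqref{eq:budget}, this proves (c). Since $z=1$ when $|V|\le\gamma/2$, inequalities \eqref{eq:budget} and \eqref{eq:barrier} also give
\begin{equation}\label{eq:close}
\Pr[|V|\le\gamma/2]\le64r\xi .
\end{equation}

For (a) we may assume $\xi\le1$. Let $x^t$ be the vector of biases at time $t$, and let
\[
M_t=\ip{x^t/\sqrt n}{a/\sqrt n}
\]
be the expected lead given $a$. Both vectors lie in the unit ball. Given $a$, the lead has variance at most $1/n\le\gamma^2/32$, so it is within $\gamma/4$ of $M_t$ with probability at least $1/2$. Using \eqref{eq:close} and the decisiveness of the initial profile, we get
\[
\Pr[|M_t|<\gamma/4]\le\mu:=128r\xi\quad\text{for all }t,\qquad\Pr[M_0<\gamma/4]\le2\eta .
\]
Every step has $\|x^{t+1}-x^t\|_2\le2$. This is clear for a unilateral step. For a damped step, Lemma~\ref{lem:potential} and \eqref{eq:budget} give $\|x^{t+1}-x^t\|_2^2\le\frac43\gamma\xi$. As $2/\sqrt n<\gamma/2$, Lemma~\ref{lem:drift} applies with $\gamma/4$ in place of $\gamma$, and yields
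\[
\Pr[M_t<\gamma/4]\le2\eta+\mu+e^{8000/\gamma}\mu\le re^{8006/\gamma}\xi .
\]
For any $a$ with $M_t\ge\gamma/4$, Hoeffding's inequality bounds the conditional probability of $V\le0$ by $e^{-\gamma^2n/32}$. This proves (a).

Finally, consider a run of unilateral steps in which each step gains at least half of the supremum of the gains available to the agents. By Lemma~\ref{lem:potential}, the realized gains have a finite sum, so this supremum tends to $0$. Efforts are bounded by (b), so the run has a limit point. Utilities are continuous in the profile, so the limit point is an equilibrium. The bounds (a), (b) and (c) pass to the limit by continuity as well.
\end{proof}

\begin{cor}\label{cor:main}
For all $\gamma,\delta\in(0,1)$ and $\epsilon>0$ there are a close-call payment function and numbers
\[
\eta_0\ge\frac{\delta\,e^{-O(1/\gamma)}}{\log(2/\delta)},\qquad n_0=O\left(\frac{\log(2/\delta)}{\gamma^2}\right)
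\]
with the following property. In any jury of size $n\ge n_0$, every run from a $(\gamma,\eta_0)$-decisive profile of average effort at most $\epsilon$ always has error at most $\delta$, average effort at most $2\epsilon$, and expected payment $O(\epsilon\gamma^{-2}+\epsilon\gamma^{-1}\log(1/\delta))$ per agent. If the jury has such a profile, then it has an equilibrium with the same guarantees.
\end{cor}
\begin{proof}
Take $r=\lceil\log_2(e^{C/\gamma}/\delta)\rceil$, $\eta_0=\delta e^{-C/\gamma}/(3r)$, $\omega=\epsilon/(\gamma\eta_0)$ and $n_0=\max\{32\ln(3/\delta)/\gamma^2,16r/\gamma\}$. Then $\xi=2\eta_0$, and the three bounds of Theorem~\ref{thm:main} are at most $\delta$, $2\epsilon$ and $131r\epsilon/\gamma$.
\end{proof}

The equilibrium is individually rational, because payments are non-negative and zero effort is available. The uninformative and the mirror equilibrium still exist, but for $\delta<1/2$ no run from a decisive start as in the corollary can approach them.

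The hypothesis holds if the agents are well-informed on average in every case, in the sense that $\frac1n\sum_ia_i(2f_i(\epsilon)-1)\ge2\gamma$ almost surely. The sincere profile is then $(\gamma,e^{-\gamma^2n/2})$-decisive, so $O(\gamma^{-3}+\gamma^{-2}\log(1/\delta))$ agents suffice. With $a$ fixed, this covers the model of \citet{CS23} with heterogeneous and unknown effort functions.

The argument also tolerates lazy strategies. Suppose that agent $i$ can draw on $k$ sources with competences $a_{i1},\dots,a_{ik}\in[-1,1]$. Assume that votes are independent given the case, and that each strategy has a non-negative cost and an expected vote $\sum_lx_{il}a_{il}$ with $\sum_l|x_{il}|\le1$. One source could be the rule ``always vote yes'', under any prior, and another could be a free cue seen by all agents. For $n\ge\max\{32k/\gamma^2,16r/\gamma\}$ and unilateral steps, (a), (b) and (c) then hold with $C\sqrt k$ in place of $C$. The only change in the proof is to apply Lemma~\ref{lem:drift} to $a/\sqrt{kn}$ with margin $\gamma/(4\sqrt k)$.

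\section{Limits of payments}
We now show that the factor $e^{\Theta(1/\gamma)}$ is inherent in the problem. We construct a jury whose incentives have a rotational symmetry, so that the line between yes and no verdicts can move at no cost. A small group of additional agents then pushes this line away from its correct position.

\begin{theorem}\label{thm:lower}
Let $p$ be any continuous payment function, and let $\gamma\in(0,1/3]$, $\epsilon>0$ and $\tau>0$. For all sufficiently large $n$, there is a jury with effort functions $f_i(\lambda)=1-e^{-\kappa_i\lambda}/2$ such that the sincere profile with effort $\epsilon$ is $(\gamma,30e^{-1/(3\gamma)})$-decisive and every equilibrium has error at least $1/2-\tau$.
\end{theorem}
\begin{proof}
A case is a uniformly random point $s$ of the circle $\R/2\pi\mathbb Z$, and its correct answer is $\theta(s)=\sgn(\sin s)$. Let $J=\lfloor e^{1/(3\gamma)-1}\rfloor\ge1$. Let $\mathcal P$ be the span of the functions $\cos ks$ and $\sin ks$ for odd $k$ with $0<k<2J$, with the inner product $\ip gw=\E[g(s)w(s)]$. This space is closed under differentiation and under the rotations $(R_\varphi g)(s)=g(s+\varphi)$. We have $\ip{g'}w=-\ip g{w'}$ and $R_\pi g=-g$.

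A \emph{type} is a non-zero $g\in\mathcal P$. We write $\hat g=g/\|g\|_\infty$. An agent of type $g$ has rate $\|g\|_\infty$, and her competence in case $s$ is $\theta(s)\hat g(s)$. If the agents have types $g_i$ and biases $x_i$, then the expected lead in case $s$ is $\theta(s)w(s)$, where
\[
w=\frac1n\sum_ix_i\hat g_i\ \in\ \mathcal W:=\{w\in\mathcal P:\|w\|_\infty\le1\}.
\]
For $w\ne0$, put $\mathrm{err}(w)=\Pr[\theta(s)w(s)<0]$. A non-zero trigonometric polynomial has finitely many zeros. So $\mathrm{err}$ is continuous on $\mathcal P\setminus\{0\}$, and $\mathrm{err}(-w)=1-\mathrm{err}(w)$.

\smallskip\noindent\emph{The limit of large juries.}
Let $\bar q(u)=\frac12\left(p(\frac{1+u}2)-p(\frac{1-u}2)\right)$, which is odd and continuous. For $w\in\mathcal W$, let $\Phi(w)$ be the orthogonal projection of $\bar q\circ w$ onto $\mathcal P$. By Chebyshev's inequality and the uniform continuity of $p$,
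\begin{equation}\label{eq:meanfield}
\Delta_i=\E[\theta\hat g_i\,\bar q(\theta w)]+o(1)=\ip{\hat g_i}{\Phi(w)}+o(1)
\end{equation}
as $n\to\infty$, uniformly over types, profiles and agents. The map $\Phi$ is continuous and $\Phi(0)=0$. Also, $w'\cdot(\bar q\circ w)$ is the derivative of a periodic function, and so
\begin{equation}\label{eq:noether1}
\ip w{\Phi(w)'}=-\ip{w'}{\Phi(w)}=-\E[w'\,\bar q(w)]=0 .
\end{equation}

For a probability measure $\nu$ supported on a compact set of types, define the continuous odd map
\[
S_\nu(y)=\int b(\ip gy)\,\hat g\,d\nu(g),\qquad y\in\mathcal P .
\]
Call $w\in\mathcal W$ \emph{$\nu$-consistent} if $w=S_\nu(\Phi(w))$. Recall that $b$ vanishes on $[-1,1]$. Hence, for every bounded set of types, there is $\rho>0$ such that no measure $\nu$ supported on that set has a $\nu$-consistent $w$ with $0<\|w\|<\rho$.

\smallskip\noindent\emph{The main population.}
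Let $H=\sum_{j=1}^J1/(2j-1)$, so that $H\le1+\ln J\le1/(3\gamma)$. The measure $\nu_0$ picks an odd $k<2J$ with probability $1/(kH)$ and a uniform $u\in[-\pi/2,\pi/2]$, and outputs the type $(2/\epsilon)\sin(ks+u)$. The integrand of $S_\nu$ is unchanged when $g$ is replaced by $-g$. So in computing $S_{\nu_0}$ we may take $u$ uniform on the whole circle, which makes the measure invariant under rotations. In particular, $S_{\nu_0}$ commutes with rotations.

Let $G(u)=\int_0^ub$. This function is even and non-negative, and it vanishes exactly on $[-1,1]$. The integral $\int G(\ip g{R_\varphi y})\,d\nu_0(g)$ does not depend on $\varphi$. Differentiating at $\varphi=0$ gives
\begin{equation}\label{eq:noether2}
\ip{S_{\nu_0}(y)}{y'}=0\qquad\text{for all }y\in\mathcal P .
\end{equation}
Let $\Gamma$ be the set of non-zero $\nu_0$-consistent $w$ with $\mathrm{err}(w)\le(1-\tau)/2$. It is bounded away from $0$, and is therefore compact.

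\smallskip\noindent\emph{The additional agents.}
We claim that some finitely supported probability measure $\nu_1$ on types satisfies
\begin{equation}\label{eq:push}
\ip{S_{\nu_1}(\Phi(w))}{\Phi(w)'}>0\qquad\text{for all }w\in\Gamma .
\end{equation}
Suppose not. Then $\Gamma$ is non-empty. As $\nu_1$ varies, the left-hand sides of \eqref{eq:push} form a convex set of continuous functions on $\Gamma$ that misses the open cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\Lambda$ on $\Gamma$ such that
\[
\int b(\ip g{\Phi(w)})\,\ip g{\Phi(w)'}\,d\Lambda(w)\le0\qquad\text{for every type }g .
\]
Put $Z(g)=\int G(\ip g{\Phi(w)})\,d\Lambda(w)$. Applied to $R_\varphi g$, the last inequality says that $\frac d{d\varphi}Z(R_\varphi g)\ge0$. A non-decreasing periodic function is constant, so $Z(R_\varphi g)=Z(g)$ for all $\varphi$.

Let $w^*$ maximize $\|\Phi(w)\|$ over the support of $\Lambda$, and put $y^*=\Phi(w^*)$. Then $y^*\ne0$, because $S_{\nu_0}(y^*)=w^*\ne0$. Fix $\varphi$. For $t>1$ and $g=ty^*/\|y^*\|^2$, we have $Z(g)>0$, and hence $Z(R_\varphi g)>0$. So some $w$ in the support of $\Lambda$ has $|\ip{R_\varphi y^*}{\Phi(w)}|>\|y^*\|^2/t$. Let $t\to1$. By compactness, the maximality of $\|y^*\|$ and the equality case of the Cauchy--Schwarz inequality, some $w\in\Gamma$ has $\Phi(w)=\pm R_\varphi y^*$. Applying $S_{\nu_0}$ gives $w=\pm R_\varphi w^*$.

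We conclude that $|\mathrm{err}(R_\varphi w^*)-1/2|\ge\tau/2$ for every $\varphi$. But $\mathrm{err}(R_\varphi w^*)$ moves continuously from $\mathrm{err}(w^*)$ to $1-\mathrm{err}(w^*)$ as $\varphi$ goes from $0$ to $\pi$. This contradiction proves the claim.

Let $\nu_\alpha=(1-\alpha)\nu_0+\alpha\nu_1$. We show that, for all small $\alpha>0$,
\begin{equation}\label{eq:nogood}
\text{every non-zero $\nu_\alpha$-consistent $w$ has }\mathrm{err}(w)>(1-\tau)/2 .
\end{equation}
Otherwise there are counterexamples $w_\alpha$ along a sequence $\alpha\to0$. They are bounded away from $0$, so a subsequence converges to some $w\in\Gamma$. By \eqref{eq:noether1} and \eqref{eq:noether2},
\[
0=\ip{w_\alpha}{\Phi(w_\alpha)'}=\alpha\,\ip{S_{\nu_1}(\Phi(w_\alpha))}{\Phi(w_\alpha)'} .
\]
Dividing by $\alpha$ and passing to the limit contradicts \eqref{eq:push}.

\smallskip\noindent\emph{Finite juries.}
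Fix $\alpha>0$ so small that \eqref{eq:nogood} holds and $0.36(1-\alpha)/H-\alpha>1/(3H)$. Choose types $g_1,g_2,\dots$ in the support of $\nu_\alpha$ whose empirical distributions converge weakly to $\nu_\alpha$. The jury of size $n$ consists of the first $n$ of them.

Suppose that infinitely many of these juries have an equilibrium with error below $1/2-\tau$. Along a subsequence, the corresponding functions in $\mathcal W$ converge to some $w$. The rates are bounded, so Lemma~\ref{lem:br} and \eqref{eq:meanfield} give $x_i=b(\ip{g_i}{\Phi(w)}+o(1))$, uniformly in $i$. Averaging over the agents shows that $w$ is $\nu_\alpha$-consistent. If $w=0$, then all biases are exactly $0$ for large $n$, and the error is $1/2$. If $w\ne0$, then the error tends to $\mathrm{err}(w)$ by the law of large numbers, and this exceeds $(1-\tau)/2$ by \eqref{eq:nogood}. Both cases contradict our supposition.

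It remains to examine the sincere profile. The mean of $\hat g$ under $\nu_0$ is $\frac2{\pi H}Y(s)$, where $Y(s)=\sum_{j=1}^J\frac{\sin((2j-1)s)}{2j-1}$ is a partial sum of the Fourier series of $\frac\pi4\theta$. Since $\sum_{j=1}^l\sin((2j-1)s)=\sin^2(ls)/\sin s$, summation by parts gives
\[
\left|Y(s)-\tfrac\pi4\theta(s)\right|\le\frac1{(2J+1)|\sin s|} .
\]
So if $|\sin s|\ge4/J$, then $\theta(s)Y(s)\ge\frac\pi4-\frac18>0.66$. Sincere agents of the main population have bias $1-e^{-2}$, and $(1-e^{-2})\cdot\frac2\pi\cdot0.66>0.36$. For such $s$, the lead therefore converges in probability to a value of at least
\[
\frac{0.36(1-\alpha)}H-\alpha>\frac1{3H}\ge\gamma .
\]
The other cases have probability at most $4/J$. Hence $\Pr[V<\gamma]\le5/J\le30e^{-1/(3\gamma)}$ for large $n$.
\end{proof}

Close-call payment functions are continuous, so Corollary~\ref{cor:main} and Theorem~\ref{thm:lower} concern the same class of mechanisms. Together, with $\tau<1/2-\delta$, they give the following statement.

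\begin{cor}\label{cor:threshold}
Fix $\delta\in(0,1/2)$ and $\epsilon>0$. Call $\eta$ \emph{tolerable} at $\gamma$ if there is a continuous payment function under which every sufficiently large jury, whose sincere profile with effort $\epsilon$ is $(\gamma,\eta)$-decisive, has an equilibrium with error at most $\delta$. As $\gamma\to0$, the supremum of the tolerable values is $e^{-\Theta(1/\gamma)}$. This remains true if every run from the sincere profile is also required to keep the error at most $\delta$.
\end{cor}

Three limitations of these results suggest further work. We have not optimized the constant $C$, and its present value is far too large to guide the choice of parameters in a real court. Our runs do not include the undamped simultaneous responses to a single observed tally that \citet{CS23} simulate. Finally, Theorem~\ref{thm:lower} fixes a continuous payment function before the jury grows. We do not know whether payment functions that oscillate on a scale that shrinks with $n$, or mechanisms that ask for more than a vote, can tolerate a larger $\eta$.

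\end{document}
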